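\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bs}[1]{{\boldsymbol #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{Limits of Adaptive Sign Error Control for Spike and Slab Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Hoff proposed a distribution-free procedure for inferring the signs of $m$ normal means, and recommended it for spike and slab distributions of effects. We determine how far any distribution-free procedure can improve on it when the spike has a fixed shape, with a density and an exponential moment, and a width $\tau\to0$. For four classes of slabs, the optimal limiting proportion of inferred signs is a staircase in $\tau$. The height of the $n$th step is determined by what $2n$ moments of the spike imply about its negative mass. The location of the step depends on the slab. It is $m^{-1/(4n)}$ if the slab is absent or finitely supported, but $m^{-(\kappa+o(1))/(2n\log\log m)}$ if the slab is uniform on an interval away from zero, where $\kappa$ is a value of the Green function of that interval. One procedure, valid in finite samples for every vector of nonzero means, attains the staircase between its steps, apart from one tie case and an arbitrarily slowly growing factor in the first class. A consequence is that strong signals can destroy power. At level $0.1$, with an exponential spike of width $m^{-1/50}$, the limiting proportion of signs that can be inferred is 100\%. It is at most 1.25\% once 1\% of the effects are drawn uniformly from $(2,4)$.
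\end{abstract}

\section{Introduction}

Suppose that $m$ effects are measured with independent normal errors,
\begin{equation}
\bs Y\mid\bs\theta\sim N(\bs\theta,\bs I),\qquad \theta_1,\dots,\theta_m\sim\text{i.i.d. }G,
\label{model}
\end{equation}
where $G$ belongs to the class $\cG$ of distributions with $G(\{0\})=0$. When no effect is exactly zero, the natural goal is to infer as many signs as possible while keeping the proportion of wrong signs below a level $\alpha$ \citep{tukey,gelman}. \citet{yuhoff} gave two procedures for this. Their loose control (LC) procedure needs no model for $G$. Their tight control procedure fits an asymmetric Laplace model, and imitates an oracle (TCO) that chooses the threshold for $|Y_i|$ with knowledge of $G$. They found that LC works well when $G$ consists of a narrow spike near zero and a slab of larger effects, and they suggested that asymmetric acceptance regions could give further power. For a skewed spike the potential gain is large: if more than a fraction $1-\alpha$ of the effects are positive, an oracle can declare every effect positive, however small the effects are. We ask how much of this gain is available to a procedure that must be valid for all $G$.

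The LC procedure is the directional procedure of \citet{by} (BY) run at twice the level, and was also studied by \citet{guo}. \citet{leung} proved finite-sample directional error control for adaptive procedures, one of which exploits asymmetry by imitating the local false sign rate ranking of \citet{stephens}. Optimal power with a known prior is well understood \citep{suncai,leung,niewu}. To our knowledge, these works do not show what power must be given up to obtain validity for all priors. The closest results concern inference about $G$ itself. \citet{brennan} bound the proportion of positive effects by optimizing over a Kolmogorov--Smirnov band. For a prior with atoms at $0$ and $\tau$, they show that order $\tau^{-4}$ observations are necessary and sufficient to estimate this proportion within a factor of two. This rate corresponds to the first step of the first of our four staircases. \citet{iw} use such bands for general empirical Bayes confidence intervals, and our procedure borrows this device. Our lower bound uses moment matching, as in \citet{lns}, \citet{cailow} and \citet{wuyang}. What is new is the exact optimal power, the infinite sequence of thresholds, and the way in which a distant slab moves those thresholds.

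In Section 2 we specify the class of competing procedures and define a band control procedure. In Section 3 we bound the limiting power of the whole class for four types of slab, and show that band control attains the bound between the steps. Section 4 applies these results to exponential and asymmetric Laplace spikes. Section 5 is a discussion, and all proofs are in the Appendix.

\section{Distribution-Free Sign Error Control}

\subsection{Honest Procedures}

Fix $\alpha\in(0,1/2)$. A procedure is any map, possibly randomized, from $\bs Y$ to $(S_1,\dots,S_m)\in\{-1,0,1\}^m$, where $S_i=0$ means that no sign is inferred. We do not require $S_i$ to agree with the sign of $Y_i$. Let $R=\sum_i|S_i|$ and $E=\sum_i\ind(S_i\theta_i<0)$. Following \citet{yuhoff}, the sign error proportion, the marginal sign error rate and the marginal sign discovery rate are
\[
\text{SEP}=\frac{E}{R\vee1},\qquad \text{MSER}=\frac{\Ex_G[E]}{\Ex_G[R]},\qquad \text{MSDR}=\frac{\Ex_G[R]}{m},
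\]
with $0/0=0$. We measure power by the MSDR. A sequence of procedures is \emph{honest} if
\begin{equation}
\limsup_{m\to\infty}\ \sup_{G\in\cG}\ \Ex_G[E-\alpha R]/m\le0 .
\label{honest}
\end{equation}
Thus an honest procedure has $\text{MSER}\le\alpha+o(1)$, uniformly over priors under which it infers at least a fixed fraction of the signs.

For $-\infty\le a\le b\le\infty$, the \emph{rule} $(a,b)$ sets $S_i=-1$ if $Y_i\le a$, $S_i=1$ if $Y_i>b$, and $S_i=0$ otherwise. We write $R(a,b)$ and $E(a,b)$ for its counts. The LC procedure uses the rule $(-t,t)$ with the smallest $t\in[0,\infty]$ such that $\Phi(-t)\le\alpha R(-t,t)/m$, and BY does the same with $\alpha/2$ in place of $\alpha$.

\begin{proposition}\label{prop:honest}
The LC and BY procedures are honest. On the other hand, for fixed $m$, any procedure with $\Pr(R>0)>0$ has $\sup_G\text{MSER}\ge1/2$, even if the supremum is restricted to absolutely continuous $G$.
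\end{proposition}

The second statement explains why (\ref{honest}) is asymptotic. It also shows that the exact MSER control asserted in Proposition 2.3 of \citet{yuhoff} cannot hold for all $G$ when $m\ge3$. Their control of the expected SEP by LC is not affected.

\subsection{Band Control Procedure}

Let $\hat F$ be the empirical distribution function of $\bs Y$, and let $F_G(y)=\int\Phi(y-\theta)\,dG(\theta)$. Under $G$, the probability that the rule $(a,b)$ makes a sign error in a given experiment is
\[
\err_G(a,b)=\int_{\theta>0}\Phi(a-\theta)\,dG+\int_{\theta<0}\Phi(\theta-b)\,dG .
\]
Choose $\beta_m\in(0,\alpha)$ with $\beta_m\to0$ and $\log(1/\beta_m)=O(\log m)$, and put $\epsilon_m=(6+\sqrt{\log(1/\beta_m)})/\sqrt m$. The \emph{band control} (BC) procedure is as follows:
\begin{enumerate}
\item Form the set $\mathcal C=\{G\in\cG:\|\hat F-F_G\|_\infty<\epsilon_m\}$.
\item Among the rules with $\sup_{G\in\mathcal C}\err_G(a,b)+\epsilon_m\le(\alpha-\beta_m)R(a,b)/m$, use one that maximizes $R(a,b)$. If there is none, or if $\mathcal C$ is empty, infer no signs.
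\end{enumerate}
We take $a$ and $b$ to be rational or infinite, and break ties by a fixed enumeration. The supremum is unchanged if $G$ is restricted to finitely many rational atoms and weights, so the procedure is measurable.

\begin{proposition}\label{prop:valid}
For every $m$ and every $\bs\theta$ with nonzero coordinates, the BC procedure satisfies $\Pr(\text{SEP}>\alpha\mid\bs\theta)\le\beta_m$ and $\Ex[\text{SEP}\mid\bs\theta]\le\alpha$. In particular, it is honest.
\end{proposition}

\section{Optimal Power for Spike and Slab Distributions}

We evaluate power along the sequence of priors
\begin{equation}
G_m=(1-w)H_\tau+wW,\qquad \tau=\tau_m\to0 .
\label{ss}
\end{equation}
The weight $w\in[0,1)$ and the slab $W\in\cG$ are fixed. The spike $H_\tau$ is the law of $\tau X$, where $X$ has a fixed distribution $H$. Throughout, we assume that $H$ has a density and that $\Ex[e^{c|X|}]<\infty$ for some $c>0$. This includes the asymmetric Laplace distributions. Let $q=H((-\infty,0))$.

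\subsection{Heights of the Steps}

As $\tau\to0$, an observation from the spike becomes standard normal and independent of the sign of its mean. If a fraction $u$ of the spike is negative, the limiting subdensities of $Y_i$ on the events $\theta_i<0$ and $\theta_i>0$ are
\begin{align*}
f_u^-(y)&=(1-w)u\,\phi(y)+w\int_{\theta<0}\phi(y-\theta)\,dW,\\
f_u^+(y)&=(1-w)(1-u)\,\phi(y)+w\int_{\theta>0}\phi(y-\theta)\,dW .
\end{align*}
Their sum $f$ does not depend on $u$. The limiting discovery and error probabilities of a rule are
\[
\dis(a,b)=1-\int_a^bf,\qquad \err_u(a,b)=\int_{-\infty}^af_u^++\int_b^\infty f_u^- .
\]
If $u$ is only known to lie in a closed interval $I$, the best power of a rule is
\begin{equation}
\Pi(I)=\max\{\dis(a,b):\ \err_u(a,b)\le\alpha\,\dis(a,b)\text{ for all }u\in I\}.
\label{Pi}
\end{equation}
This is a maximization over two numbers, and only the endpoints of $I$ need to be checked.

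The relevant intervals are the classical Chebyshev--Markov bounds on the negative mass of a distribution that shares its first $2n$ moments with $H$ \citep{akhiezer,lindsay}. With $p$ ranging over polynomials of degree at most $2n$, define
\[
q_n^+=\inf\Big\{\int p\,dH:\ p\ge\ind_{(-\infty,0]}\Big\},\qquad
q_n^-=1-\inf\Big\{\int p\,dH:\ p\ge\ind_{[0,\infty)}\Big\},
\]
and set
\[
I_n=[q_n^-,q_n^+],\qquad \Pi_n=\Pi(I_n).
\]
The intervals are nested and contain $q$, with $I_0=[0,1]$. Hence $\Pi_0\le\Pi_1\le\cdots$.

\subsection{Locations of the Steps}

The width at which the $2n$th moment of the spike becomes usable depends on the slab. Put $L=\log m/\log\log m$. Table \ref{tab} defines four types of slab and the corresponding widths $r_n$, for $n\ge1$.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|p{9.6cm}|c|}
\hline Type & Slab & $r_n$\\
\hline I & $w=0$, or $W$ has finite support. & $m^{-1/(4n)}$\\
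\hline II & $W$ is supported on a finite union $K$ of nondegenerate compact intervals with $0\notin K$, and has a density that lies between two positive constants on $K$. & $\exp\{-\kappa L/(2n)\}$\\
\hline III & $W$ has compact support and a bounded density, which is bounded away from zero in a neighborhood of the origin. & $L^{-1-1/(2n)}$\\
\hline IV & $W$ has a bounded density that is at least $c\,e^{-A\theta^2}$ for some $c,A>0$. & $(\log m)^{-1/2-1/(4n)}$\\
\hline
\end{tabular}
\caption{Locations of the steps. In types II--IV we assume $w>0$.}
\label{tab}
\end{table}

In type II, $\kappa=g(0)>0$, where $g$ is the Green function of $\mathbb C\setminus K$ with pole at infinity. For $K=[s,t]$ with $s>0$, this is $\kappa=\log\{(\sqrt t+\sqrt s)/(\sqrt t-\sqrt s)\}$. Type IV includes normal, Laplace and Cauchy slabs.

For types I, III and IV we write $\tau\ll r_n$ if $\tau/r_n\to0$, and $\tau\gg r_n$ if $\tau/r_n\to\infty$. For type II these symbols mean that $\tau\le r_n^{1+c}$ and $\tau\ge r_n^{1-c}$, respectively, for some fixed $c\in(0,1)$ and all large $m$. The condition $\tau\gg r_0$ is vacuous.

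\begin{theorem}\label{thm:lower}
Let the slab be of type I, II, III or IV, let $n\ge0$, and suppose that $\tau\ll r_{n+1}$. Then under (\ref{model}) and (\ref{ss}), every honest procedure has
\[
\limsup_{m\to\infty}\text{MSDR}\le\Pi_n .
\]
The same bound holds for every procedure that has $\Ex_G[\text{SEP}]\le\alpha$ for all $G\in\cG$, provided that $R/m$ converges in probability to a constant under $G_m$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let the slab be of type I, II, III or IV, let $n\ge0$, and suppose that $\tau\gg r_n$. For type I with $n\ge1$, suppose also that $m\tau^{4n}/\log(1/\beta_m)\to\infty$. Exclude the tie case in which $w=0$ and $\min(q_n^+,1-q_n^-)=\alpha$. Then under (\ref{model}) and (\ref{ss}), the BC procedure has $R/m\ge\Pi_n-o_p(1)$. If in addition $\tau\ll r_{n+1}$, then $R/m\to\Pi_n$ in probability.
\end{theorem}

The BC procedure uses no knowledge of $H$, $\tau$, $w$ or $W$. The two side conditions in Theorem \ref{thm:upper} do not affect the optimal power. The first holds if $\beta_m\to0$ slowly enough. In the tie case, we may apply the theorem at each level in $(\alpha,1/2)$ and let the level decrease to $\alpha$ slowly enough, which gives an honest procedure with $R/m\to1$. Therefore, for each of the four types,
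\[
\text{the optimal limiting MSDR of honest procedures is }\Pi_n\text{ whenever }r_n\ll\tau\ll r_{n+1}.
\]

The intuition is as follows. Changing the spike while preserving $2n+1$ moments can move its negative mass anywhere inside $I_n$, and changes the density of $Y_i$ by order $\tau^{2n+2}$. This is undetectable if $\tau^{2n+2}$ is small compared with $m^{-1/2}$. A continuous slab can conceal a much larger change. The data reveal only about $L$ moments of a compactly supported perturbation of the prior, and the slab density can be adjusted to cancel all of them. In type II the adjustment is larger than the change by a factor of about $e^{\kappa L}$, which is only $m^{o(1)}$.

The procedures with symmetric thresholds lie at the bottom of the staircase, and the unrestricted oracle lies at the top.

\begin{proposition}\label{prop:ends}
Under (\ref{model}) and (\ref{ss}), with any slab $W\in\cG$:
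\begin{enumerate}
\item[(i)] A procedure that uses a rule $(-t,t)$, where $t$ may depend on $\bs Y$ and $G_m$, and has $\Ex_{G_m}[E-\alpha R]\le o(m)$, has $\limsup\text{MSDR}\le\Pi_0$. This covers LC, BY and TCO.
\item[(ii)] As $n\to\infty$, $q_n^\pm\to q$. Unless $w=0$ and $\min(q,1-q)=\alpha$, the heights $\Pi_n$ converge to $\Pi(\{q\})$, which is the limit of the largest MSDR subject to $\text{MSER}\le\alpha$ under $G_m$ alone.
\end{enumerate}
\end{proposition}

\section{Exponential and Asymmetric Laplace Spikes}

The asymmetric Laplace shape with skew parameter $q$ has density $q(1-q)\exp\{-x(q-\ind(x\le0))\}$ and negative mass $q$. After rescaling, it tends to the standard exponential distribution as $q\to0$. For this limit the staircase is explicit.

\begin{proposition}\label{prop:exp}
Let $H$ be standard exponential. Then $I_n=[0,1/(n+1)]$, and the following hold under (\ref{ss}).
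\begin{enumerate}
\item[(i)] Let $w=0$ and $n_*=\lceil1/\alpha\rceil-1$. If $m\tau^{4n_*}\to0$, then every honest procedure has $\text{MSDR}\to0$. If $m\tau^{4n_*}\to\infty$, then some honest procedure has $\text{MSDR}\to1$. The first of these statements also holds for asymmetric Laplace $H$ with $q$ sufficiently small.
\item[(ii)] Let $w>0$ and $W((0,\infty))=1$. For $n\ge1$ we have $\Pi_n=\dis(-\infty,b_n)$, where $b_n\in[-\infty,\infty)$ is the smallest $b$ with
\[
(1-w)\Phi(-b)\le\alpha(n+1)\,\dis(-\infty,b).
\]
These heights increase strictly until $\alpha(n+1)\ge1-w$, and equal one from then on.
\end{enumerate}
\end{proposition}

Part (i) measures the value of the parametric assumption behind tight control. When $w=0$ and $m\tau^4\to\infty$, the sample mean and variance of $\bs Y$ satisfy $\bar Y/\tau\to\Ex[X]$ and $(s_Y^2-1)/\tau^2\to\mathrm{Var}[X]$ in probability. In the asymmetric Laplace family the ratio of mean to standard deviation determines $q$, so the method of moments estimates $q$ consistently. Someone who trusts the model can then see that $q<\alpha$ and declare all effects positive. At $\alpha=0.1$ and small $q$, an honest procedure needs $m$ of order at least $\tau^{-36}$, rather than $\tau^{-4}$, to infer any positive fraction of the signs.

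Now take $\alpha=0.1$, $w=0.01$ and $W$ uniform on $(2,4)$, as in the simulations of \citet{yuhoff}. This slab is of type II, with $\kappa=\log(3+2\sqrt2)$. Since $\err_{1/2}\ge(\dis-w)/2$, for any spike we have
\[
\Pi_0\le w/(1-2\alpha)=0.0125 .
\]
For their spike with $q=0.1$, declaring all effects positive is feasible in (\ref{Pi}) once $0.99\,q_n^+\le0.1$. So $\Pi_n=1$ for all large $n$. Hence there is a constant $\gamma>0$ such that BC has $\text{MSDR}\to1$ whenever $\tau\to0$ with $\tau\ge e^{-\gamma L}$, while LC and TCO have limiting MSDR at most $0.0125$. If instead $\tau\le e^{-\gamma'L}$ for some $\gamma'>\kappa/2$, then no honest procedure exceeds $0.0125$ in the limit.

With this slab and an exponential spike, $\Pi_1<\Pi_2<\dots<\Pi_9=1$. Suppose that $\tau=m^{-1/50}$. Without a slab, or with the slab replaced by a point mass at 3, Theorem \ref{thm:upper} with $n=10$ shows that BC has $\text{MSDR}\to1$. With the uniform slab we have $\tau\ll r_1$, and every honest procedure has limiting MSDR at most $0.0125$. In all three cases every effect is positive.

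\section{Discussion}

For a narrow spike, the power available without a model for $G$ is determined by how many even moments of the spike the data can certify. The spike shape and the limiting mixture determine the heights of the steps. For the four types considered, the slab determines their locations, and a continuous slab matters even if it has small weight and lies far from zero. Below the first step, no honest procedure can exploit the skewness of the spike to first order.

Our results have several limitations. They concern the limiting proportion of inferred signs, and do not distinguish among procedures that infer $o(m)$ signs. They do not give the power at a step, and in type II they locate the step only up to a factor $1+o(1)$ in $\log r_n$. Convergence is very slow in types II--IV, so the limits should not be read as approximations at moderate $m$. We have not studied BC numerically. Finally, the second part of Theorem \ref{thm:lower} assumes that $R/m$ concentrates. A procedure that controls only the expected SEP may gain power by randomizing between very few and very many discoveries, as \citet{niewu} show for the false discovery rate.

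\section*{Appendix}

The letter $C$ denotes constants that do not depend on $m$ or on the polynomial degree $k$. They may depend on $n$ and on the fixed distributions involved. We use repeatedly that $L\log L\sim\log m$, $C^L=m^{o(1)}$ and $\epsilon_m=m^{-1/2+o(1)}$.

\begin{lemma}\label{lem:unif}
Fix $\bs\theta$ with nonzero coordinates, let $G_{\bs\theta}$ be its empirical distribution, and let
\[
\Delta=\sum_{s=\pm1}\sup_y\Big|\frac1m\sum_{i:\,s\theta_i>0}\{\ind(Y_i\le y)-\Phi(y-\theta_i)\}\Big| .
\]
Then $\|\hat F-F_{G_{\bs\theta}}\|_\infty\le\Delta$, and $E(a,b)/m\le\err_{G_{\bs\theta}}(a,b)+\Delta$ for all rules. Moreover, $\Ex[\Delta\mid\bs\theta]\le6/\sqrt m$ and $\Pr(\Delta\ge\epsilon_m\mid\bs\theta)\le\beta_m$. Under (\ref{model}), also $\Pr(\|\hat F-F_G\|_\infty\ge\epsilon_m)\le\beta_m$.
\end{lemma}

\begin{proof}
The first two claims follow from the triangle inequality. Consider a group of $j$ indices. By symmetrization, the expected supremum of its centered sum is at most twice the expected maximum modulus of a simple random walk of length $j$. This is at most $4\sqrt j$ by Doob's inequality. Adding the two groups gives $\Ex[\Delta\mid\bs\theta]\le4\sqrt{2/m}$. Changing one $Y_i$ changes $\Delta$ by at most $1/m$, so the bounded differences inequality gives the tail bound. The last claim follows in the same way with a single group.
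\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:honest}]
Every $G$ has $\err_G(-t,t)\le\Phi(-t)$. So LC and BY satisfy $E/m\le\alpha R/m+\Delta$, and Lemma \ref{lem:unif} gives (\ref{honest}).

Next let $G$ be uniform on $(-\eta,\eta)$ and let $\eta\to0$. The joint law of $\bs Y$ and the signs of $\bs\theta$ converges in total variation to that of a $N(\bs 0,\bs I)$ vector and independent fair signs. In this limit $\Ex[E]=\Ex[R]/2$. Also $\Ex[R]>0$, because all the laws of $\bs Y$ are mutually absolutely continuous. Hence $\text{MSER}\to1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
If $\Delta<\epsilon_m$, then $G_{\bs\theta}\in\mathcal C$, and Lemma \ref{lem:unif} gives $E\le(\alpha-\beta_m)R$. The complementary event has probability at most $\beta_m$. This proves both inequalities, and shows that $\Ex_G[E-\alpha R]/m\le\beta_m$.
\end{proof}

The proof of Theorem \ref{thm:lower} needs three lemmas. The first concerns the limiting problem (\ref{Pi}). A \emph{randomized rule} is a pair $\psi=(\psi^-,\psi^+)$ of nonnegative measurable functions with $\psi^-+\psi^+\le1$. Put
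\[
\dis(\psi)=\int(\psi^-+\psi^+)f,\qquad \err_u(\psi)=\int(\psi^-f_u^++\psi^+f_u^-).
\]
A rule is \emph{strictly feasible} for $I$ if $\err_u(a,b)<\alpha\,\dis(a,b)$ for all $u\in I$.

\begin{lemma}\label{lem:limit}
Let $I=[u_1,u_2]\subset[0,1]$.
\begin{enumerate}
\item[(i)] For each $\psi$ there is a rule with $\dis(a,b)=\dis(\psi)$ and $\err_u(a,b)\le\err_u(\psi)$ for all $u\in[0,1]$. If $\psi^-=0$, then $a=-\infty$.
\item[(ii)] Suppose that $\limsup_m\{\err_u(\psi_m)-\alpha\,\dis(\psi_m)\}\le0$ for each $u$ in a set whose closure contains $I$. Then $\limsup_m\dis(\psi_m)\le\Pi(I)$.
\item[(iii)] If $w=0$ and $\min(u_2,1-u_1)>\alpha$, then $\Pi(I)=0$. If $w=0$ and $\min(u_2,1-u_1)<\alpha$, some strictly feasible rule has $\dis=1$. If $w>0$, then $\Pi(I)$ is the supremum of $\dis$ over strictly feasible rules.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $a\le b$ with $\int_{-\infty}^af=\int\psi^-f$ and $\int_b^\infty f=\int\psi^+f$. The function $f_u^-/\phi$ is nonincreasing and $f_u^+/\phi$ is nondecreasing. So $f_u^-/f$ is nonincreasing and $f_u^+/f$ is nondecreasing. The Neyman--Pearson lemma, applied to each sign, gives the claim.

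(ii) Replace $\psi_m$ by rules as in (i). The set of rules is compact, and $\dis$ and $\err_u$ are continuous in $(a,b,u)$. So every limit point is feasible in (\ref{Pi}).

(iii) If $w=0$, then $\err_u\ge\min(u,1-u)\,\dis$. In the first case $I$ meets $(\alpha,1-\alpha)$, which forces $\dis=0$. In the second case, either declaring all signs positive or declaring all signs negative is strictly feasible. If $w>0$, suppose by symmetry that $W((0,\infty))>0$. As $b\to\infty$ we have $\err_u(-\infty,b)\le\Phi(-b)=o(\dis(-\infty,b))$, so a strictly feasible rule exists. Mix it, with a small weight, with a maximizer in (\ref{Pi}), and apply (i).
\end{proof}

Let $\mathcal H_n$ be the set of $H'\in\cG$ such that $H'-H$ has compact support and its moments of orders $0,\dots,2n+1$ vanish.

\begin{lemma}\label{lem:moment}
The closure of $\{H'((-\infty,0)):H'\in\mathcal H_n\}$ contains $I_n$.
\end{lemma}

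\begin{proof}
Let $\lambda_n=\min\{\int P^2dH:\deg P\le n,\ P(0)=1\}$, which is positive because $H$ has a density. A nonnegative polynomial $p$ of degree at most $2n$ is a sum of two squares, so $\int p\,dH\ge\lambda_np(0)$. Apply this to a majorant $p_1$ of $\ind_{(-\infty,0]}$, and to $p_1+p_2-1$, where $p_2$ majorizes $\ind_{[0,\infty)}$. We obtain
\begin{equation}
q_n^+\ge\lambda_n,\qquad q_n^+-q_n^-\ge\lambda_n>0 .
\label{christoffel}
\end{equation}
It therefore suffices to approximate each $u\in(q_n^-,q_n^+)$.

Let $\mu_j$ be the $j$th moment of $H$. We claim that $(\mu_1,\dots,\mu_{2n},u)$ lies in the convex hull of the points $(x,\dots,x^{2n},\ind(x<0))$, $x\ne0$. Otherwise, separation gives a polynomial $p$ of degree at most $2n$ and a number $c$, not both zero, with
\[
p(x)+c\,\ind(x<0)\ge0\quad(x\ne0),\qquad \int p\,dH+cu=0 .
\]
If $c=0$, this is impossible because $H$ has a density. If $c<0$, then $p/|c|\ge\ind_{(-\infty,0]}$, so $q_n^+\le u$. If $c>0$, then $1+p/c\ge\ind_{[0,\infty)}$, so $q_n^-\ge u$. This proves the claim. Hence some finitely supported $H''\in\cG$ has negative mass $u$ and shares $2n$ moments with $H$.

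For large $M$, put $A_M=H''+c_M\delta_{\pm M}-H|_{[-M,M]}$. Here $0\le c_M=O(M^{-2n-1})$ and the sign are chosen so that $H''+c_M\delta_{\pm M}$ has $(2n+1)$th moment $\mu_{2n+1}$. All moments of $A_M$ of orders $0,\dots,2n+1$ tend to zero as $M\to\infty$.

Fix $\eta\in(0,1)$ and a bounded interval $B$ with $H(B)>0$. The Gram matrix of $1,\dots,x^{2n+1}$ under $H|_B$ is invertible. So there are polynomials $p_M$, tending to zero uniformly on $B$, such that these moments of $(1-\eta)A_M+p_MH|_B$ vanish. Once $\sup_B|p_M|\le\eta$, the measure
\[
H'=H+(1-\eta)A_M+p_MH|_B
\]
is nonnegative, and so lies in $\mathcal H_n$. Its negative mass tends to $\eta q+(1-\eta)u$ as $M\to\infty$. Now let $\eta\to0$.
\end{proof}

For type II slabs we use two standard facts \citep[Section 5.5]{ransford}. First, a polynomial $P$ of degree at most $k$ satisfies the Bernstein--Walsh inequality
\begin{equation}
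|P(z)|\le e^{kg(z)}\max_K|P|,\qquad z\in\mathbb C\setminus K .
\label{bw}
\end{equation}
Second, the Fekete polynomials $P_k$ of $K$ have degree $k$ and all their zeros in $K$, and when normalized by $P_k(0)=1$ they satisfy
\begin{equation}
\max_K|P_k|=e^{-k(\kappa+o(1))}\qquad\text{as }k\to\infty .
\label{fekete}
\end{equation}
The next lemma shows that the slab can conceal a change of the spike.

\begin{lemma}\label{lem:mask}
Let the slab be of type I--IV, let $\tau\ll r_{n+1}$, and let $H'\in\mathcal H_n$. There are functions $v=v_m$ with $\|v\|_1\to0$ such that
\[
G_m'=(1-w)\{H'_\tau-v(\theta)\,d\theta\}+wW
\]
belongs to $\cG$ for large $m$, and the total variation distance between the laws of $\bs Y$ under $G_m$ and $G'_m$ tends to zero.
\end{lemma}

\begin{proof}
Put $N=2n+2$ and $D=H'_\tau-H_\tau$. The signed measure $D$ has total variation norm at most 2 and is supported in $[-M\tau,M\tau]$ for a fixed $M$. By Taylor's theorem, for every smooth function $h$,
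\begin{equation}
\Big|\int h\,dD\Big|\le C\tau^N\sup_{|t|\le M\tau}|h^{(N)}(t)| .
\label{taylor}
\end{equation}
In type I we take $v=0$. In the other types, $v$ will have integral zero, and $|v|$ will be at most $o(1)$ times the density of $W$, uniformly. This gives $G_m'\in\cG$ and $\|v\|_1\to0$.

Let $\sigma=D-v(\theta)\,d\theta$, so that the marginal densities of $Y_i$ under the two priors differ by $(1-w)\,\sigma*\phi$. For large $m$, the marginal density under $G_m$ is at least $\frac12(1-w)\min_{s=\pm1}\phi(y-s)$. If $\sigma$ has compact support, the chi-squared divergence between the marginals therefore satisfies
\begin{equation}
\chi^2\le C\sum_{s=\pm1}\int\frac{(\sigma*\phi)(y)^2}{\phi(y-s)}\,dy
=C\sum_{s=\pm1}\sum_{j\ge0}\frac1{j!}\Big(\int(\theta-s)^jd\sigma\Big)^2 .
\label{chi}
\end{equation}
The equality holds because the integral over $y$ equals $\iint e^{(\theta-s)(\theta'-s)}d\sigma(\theta)\,d\sigma(\theta')$. In types I--III we show that $m\chi^2\to0$, which implies the claim about total variation.

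\emph{Type I.} By (\ref{taylor}), $|\int(\theta-s)^jdD|\le C\tau^Nj^N2^j$ once $M\tau\le1$. Hence $m\chi^2\le Cm\tau^{2N}\to0$.

In types II and III we choose $v$, supported in a fixed compact set, so that the moments of $\sigma$ of orders $0,\dots,k$ vanish, where $k\ge(1+c')L$ for some fixed $c'>0$. Then (\ref{chi}) gives
\[
\chi^2\le C\sum_{j>k}C^j/j!\le m^{-1-c'+o(1)} .
\]
It remains to check that $\|v\|_\infty\to0$.

\emph{Type II.} Here $\tau^N\le e^{-(1+c)\kappa L}$. Take $k=\lceil(1+c/2)L\rceil$. Let $\ell_0,\dots,\ell_k$ be the orthonormal polynomials for Lebesgue measure on $K$, and put
\[
v=\ind_K\sum_{j\le k}\ell_j\int\ell_j\,dD .
\]
Then $\int\ell_j\,d\sigma=0$ for $j\le k$. Expanding $\ell_j$ in Legendre polynomials on each interval of $K$ and using the Cauchy--Schwarz inequality gives $\max_K|\ell_j|\le Ck$. Given $\eta>0$, choose a disc about the origin, disjoint from $K$, on which $g\le\kappa+\eta$. By (\ref{bw}) and Cauchy's estimate, $|\ell_j^{(N)}(t)|\le C_\eta ke^{k(\kappa+\eta)}$ for $|t|\le M\tau$ and large $m$. So (\ref{taylor}) gives
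\[
\|v\|_\infty\le C_\eta k^3\tau^Ne^{k(\kappa+\eta)},
\]
which tends to zero if $\eta$ is small enough.

\emph{Type III.} Let the density of $W$ be bounded below on $[-\rho,\rho]$, and take $k=\lceil2L\rceil$. Let $U_j(\cos t)=\sin((j+1)t)/\sin t$ be the Chebyshev polynomials of the second kind. Put
\[
v(x)=\frac2{\pi\rho}\sqrt{1-x^2/\rho^2}\,\sum_{j\le k}U_j(x/\rho)\int U_j(\theta/\rho)\,dD(\theta)
\]
for $|x|\le\rho$, and $v=0$ elsewhere. By orthogonality, the moments of $\sigma$ up to order $k$ vanish. The defining formula shows that $\sqrt{1-x^2}\,|U_j(x)|\le1$ on $[-1,1]$. It also shows that $|U_j(z)|\le C$ for $j\le k$ and complex $|z|\le2/k$, because there $\arccos z=\pi/2+O(1/k)$. Cauchy's estimate gives $|U_j^{(N)}|\le Ck^N$ on $[-1/k,1/k]$. Since $k\tau\to0$, (\ref{taylor}) yields
\[
\|v\|_\infty\le C\tau^Nk^{N+1}\le C(\tau/r_{n+1})^N\to0 .
\]

\emph{Type IV.} Let $\omega^2=(8+32A)\log m$, and put
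\[
\Gamma(x)=e^{-2Ax^2}\,\frac{\sin\omega x}{\pi x},\qquad v=D*\Gamma .
\]
Then $\int v=0$. The $j$th derivative of $\sin(\omega x)/x$ is bounded by $\omega^{j+1}$. So $|\Gamma^{(N)}(x-t)|\le C\omega^{N+1}e^{-Ax^2}$ for $|t|\le1$, and (\ref{taylor}) gives $|v(x)|\le C(\tau/r_{n+1})^Ne^{-Ax^2}$, as required.

Now $\sigma*\phi=D*\Lambda$, where $\Lambda=\phi-\phi*\Gamma$. The Fourier transform of $\Gamma$ at $\xi$ is $\Pr(|\xi+2\sqrt AZ|\le\omega)$, with $Z$ standard normal. Fourier inversion gives
\[
\|\Lambda\|_\infty\le(2\pi)^{-1/2}\Pr(\sqrt{1+4A}\,|Z|>\omega)\le e^{-\omega^2/(2+8A)}=m^{-4}.
\]
Since $|\Gamma(x)|\le\omega e^{-2Ax^2}$, we also have $|\Lambda(x)|\le C\omega e^{-x^2/C}$. The geometric mean of these two bounds gives $\|\Lambda\|_1\le C\sqrt\omega\,m^{-2}$. Hence $m\|\sigma*\phi\|_1\to0$, which implies the claim about total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
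Let $\psi^\pm_{m,i}(y)$ be the probability that $S_i=\pm1$ when $Y_i$ is set to $y$ and the other observations are drawn independently from $F_{G_m}$. Let $\psi_m^\pm=m^{-1}\sum_i\psi_{m,i}^\pm$. The density of $F_{G_m}$ converges to $f$ in $L^1$, so under $G_m$ we have $\text{MSDR}=\dis(\psi_m)+o(1)$.

Fix $H'\in\mathcal H_n$, let $u=H'((-\infty,0))$, and take $G_m'$ from Lemma \ref{lem:mask}. If the other observations are drawn from $F_{G_m'}$ instead, then $\psi_{m,i}^\pm(y)$ changes by $o(1)$, uniformly in $i$ and $y$. Under $G_m'$, the pair $(\theta_i,Y_i)$ is independent of the other observations. The subdensities of $Y_i$ on $\theta_i<0$ and $\theta_i>0$ converge in $L^1$ to $f_u^-$ and $f_u^+$. Therefore
\begin{equation}
\Ex_{G_m'}[E-\alpha R]/m=\err_u(\psi_m)-\alpha\,\dis(\psi_m)+o(1).
\label{transfer}
\end{equation}
For an honest procedure the left side is at most $o(1)$. The rule $\psi_m$ does not depend on $H'$, so Lemmas \ref{lem:moment} and \ref{lem:limit}(ii) give $\limsup\dis(\psi_m)\le\Pi_n$.

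For the second statement, suppose that $R/m\to\rho$ in probability under $G_m$. By Lemma \ref{lem:mask} the same holds under $G_m'$. The left side of (\ref{transfer}) is then $\rho\,(\Ex_{G_m'}[\text{SEP}]-\alpha)+o(1)\le o(1)$, and we conclude as before.
\end{proof}

To prove Theorem \ref{thm:upper}, we construct nonnegative weight functions that retain the spike, suppress the slab, and can be estimated from the band.

\begin{lemma}\label{lem:window}
Under the assumptions of Theorem \ref{thm:upper} with $n\ge1$, there are functions $J=J_m\ge0$ such that, for $j=0,\dots,2n$:
\begin{enumerate}
\item[(a)] $J(\tau x)\to1$ locally uniformly in $x$, and $\int x^jJ(\tau x)\,dH\to\int x^jdH$;
\item[(b)] $w\int|\theta/\tau|^jJ(\theta)\,dW\to0$;
\item[(c)] $(\theta/\tau)^jJ(\theta)=(h*\phi)(\theta)$ for a bounded smooth $h=h_{m,j}$ with $\epsilon_m\|h'\|_1\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
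We first show that if $Q$ is a polynomial of degree at most $d$, where $d\ge1$, then $Q(\theta)e^{-\theta^2/4}=(h*\phi)(\theta)$ for a bounded smooth $h$ with
\begin{equation}
\|h'\|_1\le C^{d}d^{d/2}\max_{|z|=1}|Q(z)| .
\label{decon}
\end{equation}
For complex $z$, let $h_z(y)=\sqrt2\exp(-y^2/2+2zy-z^2)$. Direct calculation gives $(h_z*\phi)(\theta)=e^{z\theta-\theta^2/4}$ and $\|h_z'\|_1\le Ce^{C|z|^2}$. Differentiate $j\ge1$ times in $z$ at zero, and use Cauchy's formula on the circle $|z|=\sqrt j$. This represents $\theta^je^{-\theta^2/4}$ by a polynomial multiple of $e^{-y^2/2}$ whose derivative has $L^1$ norm at most $Ce^{Cj}j!\,j^{-j/2}\le C^jj^{j/2}$. The coefficients of $Q$ are bounded by $\max_{|z|=1}|Q|$, and (\ref{decon}) follows.

In types I--III we take $J(\theta)=P(\theta)^2e^{-\theta^2/4}$. Here $P$ is a real polynomial such that, for some $k=k_m$,
\begin{equation}
|P(z)-1|\le e^{Ck|z|}-1\quad(z\in\mathbb C),\qquad k\tau\to0 .
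\label{growth}
\end{equation}
This implies (a), by dominated convergence and the exponential moment of $H$. If $d=2n+2\deg P$, then (\ref{decon}) and (\ref{growth}) reduce (c) to
\begin{equation}
\epsilon_m\tau^{-2n}C^{d+k}d^{d/2}\to0 .
\label{cost}
\end{equation}

\emph{Type I.} Take $k=1$ and $P(\theta)=\prod_x(1-\theta/x)$, where $x$ runs over the atoms of $W$. If $w=0$, take $P=1$. Then (\ref{growth}) and (b) are immediate. Condition (\ref{cost}) holds because $m\tau^{4n}/\log(1/\beta_m)\to\infty$.

\emph{Type II.} Here $2n\log(1/\tau)\le(1-c)\kappa L$. Take $k=\lceil(1+c)n\log(1/\tau)/\kappa\rceil$, and let $P=P_k$ be as in (\ref{fekete}). Its zeros lie in $K$, so (\ref{growth}) holds. The integral in (b) is at most
\[
C\tau^{-2n}e^{-2k(\kappa+o(1))}=\tau^{2nc+o(1)}\to0 .
\]
Finally, $d\le(1-c^2)L+O(1)$ and $\tau^{-2n}=m^{o(1)}$. So the left side of (\ref{cost}) is at most $m^{-c^2/2+o(1)}$.

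In the remaining types, $r_n=\Omega^{-1-1/(2n)}$, with $\Omega=L$ in type III and $\Omega=\sqrt{\log m}$ in type IV. The quantity $\tau^{-2n/(2n+1)}$ tends to infinity, and is both $o(\Omega)$ and $o(1/\tau)$. We can therefore choose odd integers $k\to\infty$ with
\[
\tau^{2n}k^{2n+1}\to\infty,\qquad k=o(\Omega),\qquad k\tau\to0 .
\]
In both types, $\tau^{-2n}=m^{o(1)}$.

\emph{Type III.} Let $W$ be supported in $[-B,B]$, let $T_k$ be the Chebyshev polynomial of the first kind, and put
\[
P(\theta)=\Big(\frac{B\,T_k(\theta/B)}{T_k'(0)\,\theta}\Big)^{n+1}
=\prod_{i=1}^{(k-1)/2}\Big(1-\frac{\theta^2}{B^2\sin^2(\pi i/k)}\Big)^{n+1}.
\]
The inequalities $\sin(\pi i/k)\ge2i/k$ and $\prod_{i\ge1}(1+t^2/i^2)\le e^{\pi|t|}$ give (\ref{growth}). On $[-1,1]$ we have $|T_k(x)|=|\sin(k\arcsin x)|\le\min(1,k|x|)$, and $|T_k'(0)|=k$. So $|P(\theta)|\le\min\{1,B/(k|\theta|)\}^{n+1}$ on $[-B,B]$. Since $W$ has a bounded density and $k\tau\le1$ for large $m$,
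\begin{equation}
\int|\theta/\tau|^jJ\,dW\le C\tau^{-j}k^{-j-1}\le C\tau^{-2n}k^{-2n-1}\to0 .
\label{slabcost}
\end{equation}
Also $d=o(L)$, so the left side of (\ref{cost}) is $m^{-1/2+o(1)}$.

\emph{Type IV.} Fix a nonnegative Schwartz function $\zeta$ with $\zeta(0)=1$ whose Fourier transform is supported in $[-1,1]$. Take $J(\theta)=\zeta(k\theta)$. Then (a) holds by dominated convergence, and (\ref{slabcost}) holds by a change of variable. The Fourier transform of $V(\theta)=(\theta/\tau)^jJ(\theta)$ is smooth and supported in $[-k,k]$. It and its derivative are bounded by $C\tau^{-2n}$. Define the Schwartz function $h$ by $\hat h(\xi)=e^{\xi^2/2}\hat V(\xi)$, so that $h*\phi=V$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|h'\|_1\le C\big(\|\xi\hat h\|_2+\|(\xi\hat h)'\|_2\big)\le C\tau^{-2n}k^3e^{k^2/2}=m^{o(1)} .
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
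Let $G_m'\in\cG$ be any sequence with $\|F_{G_m'}-F_{G_m}\|_\infty\le2\epsilon_m$. We claim that for every fixed rule,
\begin{equation}
\limsup_m\err_{G_m'}(a,b)\le\max_{u\in I_n}\err_u(a,b).
\label{claim}
\end{equation}
The characteristic function of $\phi$ has no zeros, so $G_m'$ converges weakly to $(1-w)\delta_0+wW$, as $G_m$ does. Pass to a subsequence that attains the upper limit, and along which the restrictions of $G_m'$ to the two open half-lines converge weakly. Their limits are supported on the closed half-lines and add up to $(1-w)\delta_0+wW$. So for some $u\in[0,1]$ they are
\[
(1-w)u\,\delta_0+wW|_{(-\infty,0)}\qquad\text{and}\qquad(1-w)(1-u)\,\delta_0+wW|_{(0,\infty)} .
\]
It follows that $\err_{G_m'}(a,b)\to\err_u(a,b)$. It remains to show that $u\in I_n$, which is trivial for $n=0$.

Let $n\ge1$, and let $p\ge\ind_{(-\infty,0]}$ be a nonconstant polynomial of degree at most $2n$. Since $p(x)\to\infty$ as $|x|\to\infty$, we have $1-p\le\ind_{(0,M]}$ for some $M$. Put $V(\theta)=\{1-p(\theta/\tau)\}J(\theta)$, with $J$ from Lemma \ref{lem:window}. Since $J\ge0$, part (a) of that lemma gives $V\le(1+o(1))\ind_{(0,M\tau]}$. By (c) we can write $V=h*\phi$ with $\epsilon_m\|h'\|_1\to0$, and integration by parts gives
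\[
\Big|\int V\,d(G_m'-G_m)\Big|=\Big|\int h\,d(F_{G_m'}-F_{G_m})\Big|\le2\epsilon_m\|h'\|_1\to0 .
\]
By (a) and (b), $\int V\,dG_m\to(1-w)(1-\int p\,dH)$. Therefore
\[
\liminf_mG_m'((0,M\tau])\ge(1-w)\Big(1-\int p\,dH\Big).
\]
Since $M\tau\to0$, the left side is at most $(1-w)(1-u)$. So $u\le\int p\,dH$, and this also holds for constant majorants $p$. Hence $u\le q_n^+$. The reflected argument gives $u\ge q_n^-$, which proves (\ref{claim}).

If $\Pi_n=0$, the lower bound on $R/m$ is trivial. Otherwise, by Lemma \ref{lem:limit}(iii) and continuity, there is a strictly feasible rule $(a,b)$ for $I_n$, with rational or infinite endpoints, such that $\dis(a,b)$ is as close to $\Pi_n$ as we wish. By Lemma \ref{lem:unif}, $G_m\in\mathcal C$ with probability tending to one. On this event every $G\in\mathcal C$ has $\|F_G-F_{G_m}\|_\infty\le2\epsilon_m$. Since (\ref{claim}) holds for every sequence in these neighborhoods,
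\[
\sup_{G\in\mathcal C}\err_G(a,b)\le\max_{u\in I_n}\err_u(a,b)+o(1).
\]
Also $R(a,b)/m\to\dis(a,b)$ in probability. So with probability tending to one, the rule $(a,b)$ meets the constraint of BC, and $R\ge R(a,b)$. This proves that $R/m\ge\Pi_n-o_p(1)$.

If also $\tau\ll r_{n+1}$, then $\Ex[R/m]\le\Pi_n+o(1)$ by Proposition \ref{prop:valid} and Theorem \ref{thm:lower}. The two bounds together give $R/m\to\Pi_n$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ends}]
(i) The processes $R(-s,s)/m$ and $E(-s,s)/m$ are monotone in $s\in[0,\infty]$. They converge in probability at each $s$ to the continuous functions $\dis(-s,s)$ and $\err_q(-s,s)$, so they converge uniformly. For fixed $y$, put $\psi_m^\pm(y)=\Pr(t<\pm y)$. Then $\Ex[R]/m=\dis(\psi_m)+o(1)$ and $\Ex[E]/m=\err_q(\psi_m)+o(1)$. Since $\int\psi_m^+\phi=\int\psi_m^-\phi$, the quantity $\err_u(\psi_m)$ does not depend on $u$. Apply Lemma \ref{lem:limit}(ii) with $I=[0,1]$.

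(ii) By Lemma \ref{lem:moment}, there are $H^{(n)}\in\mathcal H_n$ with negative mass within $1/n$ of $q_n^+$. The exponential moment implies that $H$ is determined by its moments, so $H^{(n)}\to H$ weakly. Since $H(\{0\})=0$, this gives $q_n^+\to q$, and likewise $q_n^-\to q$.

Equation (\ref{transfer}) holds with $G_m'=G_m$ and $u=q$, for any slab. So Lemma \ref{lem:limit}(ii) bounds the limiting power of the oracle by $\Pi(\{q\})$. Clearly $\Pi_n\le\Pi(\{q\})$ as well. Conversely, a rule that is strictly feasible for $\{q\}$ is feasible for $I_n$ when $n$ is large, and has $\text{MSER}\le\alpha$ under $G_m$ when $m$ is large. Lemma \ref{lem:limit}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
The Laguerre polynomials $\ell_j(x)=\sum_{i\le j}\binom ji(-x)^i/i!$ are orthonormal for $H$. They satisfy $\ell_j(0)=1$, and $\ell_j\ge1$ on $(-\infty,0]$. Hence $\lambda_n=1/\sum_{j\le n}\ell_j(0)^2=1/(n+1)$. The polynomial $\{\sum_{j\le n}\ell_j/(n+1)\}^2$ majorizes $\ind_{(-\infty,0]}$ and has integral $1/(n+1)$. With (\ref{christoffel}), this gives $q_n^+=1/(n+1)$. Also $0\le q_n^-\le q=0$.

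(i) We have $q_{n_*-1}^+=1/n_*>\alpha\ge q_{n_*}^+$. So $\Pi_{n_*-1}=0$ by Lemma \ref{lem:limit}(iii), and $\Pi_{n_*}=1$. Apply Theorems \ref{thm:lower} and \ref{thm:upper} and the remarks that follow them.

For general $H$, the number $1/\lambda_n$ is the first diagonal entry of the inverse of the moment matrix $(\mu_{i+j})_{0\le i,j\le n}$. It is continuous in the moments and unchanged by rescaling. If $X$ is asymmetric Laplace, the moments of $qX$ converge to those of the exponential distribution as $q\to0$. So for small $q$ we have $q^+_{n_*-1}\ge\lambda_{n_*-1}>\alpha$ and $1-q^-_{n_*-1}\ge1-q>\alpha$. Again $\Pi_{n_*-1}=0$, and Theorem \ref{thm:lower} applies.

(ii) Let $u=1/(n+1)\le1/2$, so that $f_u^-\le f_u^+$. Changing all negative declarations to positive ones preserves $\dis$ and does not increase $\err_u$. By Lemma \ref{lem:limit}(i), any feasible rule can therefore be replaced by a rule $(-\infty,b)$ with the same $\dis$ that meets the constraint at $u$. For such a rule $\err_{u'}=(1-w)u'\Phi(-b)$, which increases with $u'$, so it meets the constraint on all of $I_n$. This gives the formula for $\Pi_n$. Since $f/\phi$ increases strictly to infinity, the ratio $\Phi(-b)/\dis(-\infty,b)$ decreases strictly and continuously from 1 to 0. The last assertion follows.
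\end{proof}

\end{document}
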